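# Annealing by Adding Noise: Provable Policy Learning for Likelihood-based Estimation of State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled sequential Monte Carlo estimates the likelihood of a non-linear state-space model using a policy fitted within a function class, and annealing has been proposed to stabilize the fit. We ask whether a good policy can be found efficiently whenever the class contains one at every stage of annealing. If the stages are obtained by adding noise to data generated by the model, the answer is yes. We give an algorithm that attains the error bound of the best policy in the class, up to a factor of three and a small additive term. Its simulation cost is polynomial in the sample size, the description length of a policy and the best variance available along the path, and polylogarithmic in the inverse measurement error. The transitions are arbitrary, the class may be badly misspecified, and for log-linear classes every fit is convex. If the stages are obtained by raising the observation density to a power, the answer is no: every algorithm can require exponentially many model evaluations. We extend the positive result to posterior sampling and model evidence with unknown parameters, and verify its hypothesis for a class of non-smooth structural models with degenerate transitions.

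## 1. Introduction

Likelihood-based estimation of a non-linear structural model requires integrating out a long sequence of shocks. Sequential Monte Carlo (SMC) methods do this without bias, but their variance is large when the measurement errors are small or the state is high-dimensional. A remedy is to steer the particles with a *policy*, a sequence of functions that approximate the likelihood of the observations still to come (Richard and Zhang, 2007; Guarniero, Johansen and Lee, 2017; Heng, Bishop, Deligiannidis and Doucet, 2020).

The difficulty is that the policy is fitted on particles, while useful particles require a good policy. Fulop, Heng and Li (2022), henceforth FHL, address this by annealing. They raise the observation density to a power that increases from zero to one, and use each policy to learn the next. For a new Keynesian model, they report variance reductions of several orders of magnitude.

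The hope behind this construction is that approximation is the only obstacle: if the function class contains a good policy at every stage, annealing should find one. Existing theory does not establish this.

- The analysis of FHL treats a single refinement with infinitely many particles, and assumes density bounds for both the current and the refined proposals.
- Golowich et al. (2026) bound the error of SMC under $\chi^2$ conditions, but take the policy as given.
- Wang, Yang, Deng and Xu (2026) show that the variance decreases along the exact tempering path, before projection onto a class.
- In reinforcement learning, van der Laan and Kallus (2025) prove convergence of an annealed fitting scheme under small approximation errors and a norm comparison for the class. Foster, Mhammedi and Rohatgi (2025) require the optimal policy to be log-linear.

This article settles the question in three parts.

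First, we prove that the hope is justified when the stages are formed by *adding noise to the data* (Theorem 1). Suppose that at every noise level the class contains a policy whose variance contribution in each period is at most $V$. Our algorithm then learns a policy whose error bound is within a factor of three of the best in the class, up to a small additive term. The number of simulations is polynomial in $V$ and the size of the problem, and polylogarithmic in the inverse measurement error. The number $V$ need not be small. We assume no mixing, smoothness or log-concavity, and no regularity of the class. To our knowledge, this is the first guarantee of this kind for learning SMC policies.

Second, we prove that the corresponding statement is false for powers of the observation density, whatever algorithm is used (Theorem 2). There are well-specified models in which one log-linear policy is good at all temperatures, yet estimating the likelihood even within an exponential factor takes exponentially many model evaluations.

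Third, we nest the algorithm within itself to obtain posterior samples and the model evidence at polynomial cost (Theorem 3). We also show that quadratic policies satisfy our hypothesis for stable structural models of fixed dimension whose shocks can be recovered from noiseless observations (Theorem 4).

Several ingredients come from earlier work. Posteriors given progressively noised data form the stochastic localization process (Eldan, 2013; El Alaoui and Montanari, 2022). Xun, Gupta and Price (2025) anneal along such a sequence, with errors averaged over the data, to sample log-concave posteriors by Langevin dynamics. Re-learning auxiliary weights at each temperature is central to Jerrum, Sinclair and Vigoda (2004). Fitting proposals by variance minimization is classical (Rubinstein, 1997), and pairs of particle lineages are used for variance estimation by Lee and Whiteley (2018). Our lower bound uses nearly orthogonal features as in Du, Kakade, Wang and Yang (2020), and a hidden permutation in the spirit of Gupta, Jalal, Parulekar, Price and Xun (2024).

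The results have two limitations. The polynomials have high degree, so they establish tractability and are not tuning advice. Accuracy is guaranteed on average over data from the model, and Theorem 2 shows that this cannot be strengthened to all data.

Section 2 sets up the model. Section 3 presents the algorithm, its analysis and the lower bounds. Section 4 treats unknown parameters, Section 5 gives the application, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. State-space representation

A solved structural model typically takes the form

$$
s_t=\Phi(s_{t-1},\varepsilon_t),\qquad y_t=\Psi(s_{t-1},\varepsilon_t)+u_t,\qquad t=1,\dots,T, \tag{1}
$$

with shocks $\varepsilon_t$ and Gaussian measurement errors $u_t\in\mathbb R^{d_y}$. Parameters are held fixed until Section 4.

We work with a more general description. A latent path $X=(X_1,\dots,X_T)$, with coordinates in standard Borel spaces, and an observation vector $Y\in\mathbb R^m$ are generated by

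$$
P(dx)=\prod_{t=1}^T M_t(dx_t\mid x_{1:t-1}),\qquad Y\mid X=x\ \sim\ \mathcal N(H(x),\Sigma(x)),\qquad \Sigma(x)\succeq\sigma^2I_m . \tag{2}
$$

Here $\sigma>0$, and the kernels $M_t$ and the measurable maps $H,\Sigma$ are otherwise arbitrary. Model (1) corresponds to $X_t=\varepsilon_t$ and $m=Td_y$, with any random initial state included in $X_1$.

Let $L(x)$ be the conditional density of the observed $Y$ given $X=x$. The likelihood is $Z=P(L)$, where $P(F)=\int F\,dP$, and the smoothing distribution is $\pi(dx)=L(x)P(dx)/Z$. For a function $F$ of the path, $P_tF(x_{1:t})$ denotes its conditional expectation under $P$ given $x_{1:t}$. For a function $\psi$ of $x_{1:t}$, we write $M_t\psi(x_{1:t-1})=\int\psi(x_{1:t})M_t(dx_t\mid x_{1:t-1})$.

## 3. Likelihood estimation

### 3.1. Controlled sequential Monte Carlo

A policy is a sequence of positive functions $\psi_t(x_{1:t})$ with $M_t\psi_t<\infty$. As usual, we require that $M_t\psi_t$ can be evaluated and that the kernel proportional to $\psi_tM_t$ can be sampled.

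A *run* with $N$ particles produces weighted measures $Q_0,\dots,Q_T$, starting from the unit mass $Q_0$ on the empty path. Given $Q_{t-1}$, it computes $S_t=Q_{t-1}(M_t\psi_t)$, draws

$$
x^1,\dots,x^N\ \overset{\text{iid}}{\sim}\ S_t^{-1}\psi_t(x_{1:t})\,Q_{t-1}(dx_{1:t-1})M_t(dx_t\mid x_{1:t-1}),
$$

and sets

$$
Q_t=\sum_{k=1}^Nw^k\delta_{x^k},\qquad w^k=\frac{S_t}{N\psi_t(x^k)}. \tag{3}
$$

The likelihood estimator is $\hat Z=Q_T(L)$. We count each draw, together with the function evaluations at the drawn path, as one *particle move*.

For model (1), take $\psi_t$ to be the product of the observation densities before time $t$ and a function of $(s_{t-1},\varepsilon_t)$. The run is then the controlled SMC method of FHL.

The quality of a function $\psi$ at time $t$ is measured by

$$
V_t(\psi)=\frac{P(\psi)\,P\big((P_tL)^2/\psi\big)}{Z^2}\ \ge\ 1. \tag{4}
$$

Under standard conditions, $\sum_t\{V_t(\psi_t)-1\}$ is the asymptotic variance of $\sqrt N(\hat Z/Z-1)$ (Guarniero et al., 2017, Proposition 3). The next result is a finite-sample counterpart, of the type obtained by Golowich et al. (2026).

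**Proposition 1.** *Fix the data and a policy. Then $\mathbb E\,Q_T(F)=P(F)$ for every $F\ge0$, and*

$$
\mathbb E\,|\hat Z/Z-1|\le\sum_{t=1}^T\sqrt{V_t(\psi_t)/N}. \tag{5}
$$

*The law of a path drawn from $LQ_T/\hat Z$ is within total variation distance $\frac12\mathbb E|\hat Z/Z-1|$ of $\pi$.*

Our goal is to match the smallest value of the bound (5) over a class of policies.

### 3.2. Annealing by adding noise

Let $B$ be an independent standard Brownian motion in $\mathbb R^m$ and let $a_1>\dots>a_I=0$. We define the *levels* and their likelihoods by

$$
Y^{(i)}=Y+B(a_i),\qquad L_i(x)=\mathcal N\big(Y^{(i)};H(x),\Sigma(x)+a_iI_m\big),\qquad i=1,\dots,I, \tag{6}
$$

and put $L_0=1$. Write $Z_i=P(L_i)$, $\pi_i=L_iP/Z_i$ and $\rho_i=d\pi_i/d\pi_{i-1}$. Thus $\pi_0=P$ and $\pi_I=\pi$.

Tempering, which replaces $L$ by $L^\lambda$, also inflates the measurement variance, but it leaves the data unchanged. In (6) the data are degraded to match. Consequently,

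$$
X\to Y^{(I)}\to\dots\to Y^{(1)}\ \text{ is a Markov chain,} \tag{7}
$$

and $\pi_i$ is the conditional law of $X$ given $Y^{(1)},\dots,Y^{(i)}$. A set of paths that is discarded at level $i$ because it has small posterior mass therefore has the same expected mass at all later levels.

Tempering has no such property. For example, let $y_t=\theta\varepsilon_t+u_t$ with standard normal $\varepsilon_t,u_t$, and let $\theta\in\{0,1\}$ be a latent fair coin. At $\lambda=1/2$ the tempered model assigns variance $\theta+2$ to the observations. If the true value is $\theta=1$, their variance is $2$. The true value then has exponentially small posterior mass at $\lambda=1/2$, and nearly all the mass at $\lambda=1$.

The levels can be chosen without knowledge of the dynamics.

**Proposition 2.** *Let $\mathbb E|Y|^2\le\bar v$, $\eta\in(0,1)$ and $\ell=\log\{2+4\bar v/(\sigma\eta)^2\}$. There is an explicit schedule, depending only on $(m,\sigma,\bar v,\eta)$, with*

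$$
I=O\big(m\ell\log^2(4m\ell/\eta)\big)\qquad\text{and}\qquad \mathbb P\Big(\max_{i\le I}\rho_i(X)>2\Big)\le\eta .
$$

### 3.3. Policy learning by variance minimization

For each level $i$ and time $t$, let $\mathbb F_{i,t}$ be a class of candidates for $\psi_t$ with $\log|\mathbb F_{i,t}|\le p$. Thus $p$ is proportional to the number of bits needed to store a candidate. The class may depend on $Y^{(1)},\dots,Y^{(i)}$. Let $V_{i,t}(\psi)$ be (4) with $L_i$ in place of $L$, and set

$$
V^*_{i,t}=\min_{\psi\in\mathbb F_{i,t}}V_{i,t}(\psi).
$$

We learn the policy $\psi^{(i)}$ of level $i$ forward in time, by minimizing a product of unbiased estimators of the two factors in the numerator of (4).

*First factor.* Make a run up to time $t-1$ with the functions $\psi^{(i)}_1,\dots,\psi^{(i)}_{t-1}$ already learnt, and set

$$
S(\psi)=Q_{t-1}(M_t\psi). \tag{8}
$$

Its expectation is $P(\psi)$.

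*Second factor.* Make a run with the previous policy $\psi^{(i-1)}$ and $N$ particles up to time $t$, giving $(w^k,x^k)_{k\le N}$. We call this the *trunk*. Continue the trunk to time $T$ independently $2R$ times, where $R=10^4N$. In continuation $j$, let $C^{j,k}$ be the contribution to $Q_T(L_i)$ of the descendants of particle $k$. Let $\bar C_1^k$ and $\bar C_2^k$ be the averages of $C^{j,k}$ over the first and the last $R$ continuations, and set

$$
D(\psi)=\sum_{k=1}^N\frac{\bar C_1^k\,\bar C_2^k}{w^k\psi(x^k)}. \tag{9}
$$

Given the trunk, the two averages are independent with mean $w^kP_tL_i(x^k)$. Hence $\mathbb E D(\psi)=P((P_tL_i)^2/\psi)$, however poor the previous policy is.

---

**Algorithm 1.** Controlled SMC annealed by adding noise

**Input:** levels $Y^{(1)},\dots,Y^{(I)}$, classes $\mathbb F_{i,t}$, and integers $n,N,N'$.

(1) Set $\psi^{(0)}_t\equiv1$ for all $t$. Set $N_i=N$ for $i<I$ and $N_I=N'$.

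(2) For $i=1,\dots,I$ and, within each level, for $t=1,\dots,T$:

- (2a) Average $n$ fresh copies of (8), each using $N_i$ particles, to obtain $\bar S$.
- (2b) Average $n$ fresh copies of (9) to obtain $\bar D$.
- (2c) With $J=\bar S\bar D$, choose any $\psi^{(i)}_t\in\mathbb F_{i,t}$ such that $J(\psi^{(i)}_t)\le2\min_{\mathbb F_{i,t}}J$.

(3) Make a fresh run with the policy $\psi^{(I)}$ and $N'$ particles.

**Output:** the policy $\psi^{(I)}$, the estimator $\hat Z=Q_T(L)$, and a path drawn from $LQ_T/\hat Z$.

---

Step 2c uses only the stored particles. For a log-linear class $\psi_\beta=\psi_0\exp(\beta^\top f)$, which includes the quadratic policies of FHL, both $\bar S$ and $\bar D$ are Laplace transforms of positive measures. Hence $\log J$ is convex in $\beta$.

Suppose for instance that $|f|\le b$ and $\beta\in[-b,b]^k$ with $b\ge1$. Then $\log J$ is $2b$-Lipschitz. The ellipsoid method minimizes it to within $1/4$ using $O(k^2\log(2kb))$ evaluations of $J$ and its gradient (Grötschel, Lovász and Schrijver, 1988). Rounding to a grid of mesh at most $1/(4b\sqrt k)$ loses at most another $1/4$. This implements Step 2c with $p=O(k\log(2kb))$. For general classes, our bounds count the simulations but not the work of minimization.

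### 3.4. Analysis of the algorithm

From now on, probabilities and expectations include the draw of $(X,Y)$ from (2), the added noise and all simulations. For $V\ge1$, define

$$
\tau=\mathbb P\Big(\max_{i,t}V^*_{i,t}>V\Big)+\mathbb P\Big(\max_i\rho_i(X)>2\Big). \tag{10}
$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. For any model (2), any classes with $\log|\mathbb F_{i,t}|\le p$, any $V\ge1$ and any $\delta\in(0,1)$, let*

$$
n\ge CT\delta^{-1}\{p+\log(2IT/\delta)\},\qquad N\ge CT^4I^3V\delta^{-3}. \tag{11}
$$

*Then, for every $N'\ge1$, the estimator of Algorithm 1 is unbiased for $Z$ given any value of $Y$, and*

$$
\mathbb E\,|\hat Z/Z-1|\ \le\ 3\,\mathbb E\min\Big\{1,\ \sum_{t=1}^T\sqrt{V^*_{I,t}/N'}\Big\}+7\delta+2\tau. \tag{12}
$$

*In particular, $N'=\lceil T^2V/\delta^2\rceil$ gives $\mathbb E|\hat Z/Z-1|\le10\delta+5\tau$.*

The first term of (12) involves only the final level, and it is the bound (5) for the best policy. The intermediate levels affect only $\tau$ and the cost of learning. With the smallest admissible $n$ and $N$, and $N'\le N$, the algorithm performs $IT$ minimizations and

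$$
O(IT^2nN^2)=O\big(T^{11}I^7V^2\delta^{-7}\{p+\log(2IT/\delta)\}\big)
$$

particle moves.

Take the schedule of Proposition 2 with $\eta=\delta$, and suppose that $\max V^*_{i,t}\le V$ with probability $1-\delta$. The expected relative error is then at most $20\delta$, at a cost polynomial in $T$, $m$, $V$, $p$, $1/\delta$ and $\log(2+\bar v/\sigma^2)$. The dimension of the state enters only through $V$ and $p$.

The hypothesis asks that the class be adequate for the same model, on its own data, at larger sizes of the measurement error. This is the situation examined numerically in Tables 1 and 2 of FHL. The good policy may depend on the data in an arbitrary way.

Errors could compound in two ways, and the proof excludes both. They do not compound in time, because the target in (9) comes from complete continuations and not from the fitted function at time $t+1$. They do not compound across levels, because (7) makes the probabilities of the discarded regions add up.

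If the actual law of $Y$ has density at most $K$ with respect to the model's, (12) holds with its right-hand side multiplied by $K$.

### 3.5. Lower bounds

We now show that property (7) cannot be dispensed with. Consider randomized algorithms that know $P$, $\sigma$, the classes and a family of possible maps $H$, and that may evaluate the true $H$ at any points they choose. With $T=2k$, we say that an algorithm *fails* if $|\log_2(\hat Z/Z)|\ge(k-1)/2$.

**Theorem 2.** *Let $T=2k\ge4$ and let $P$ be uniform on $\{0,1\}^T$. There are fixed log-linear classes $\mathbb F_1,\dots,\mathbb F_T$ of cardinality at most $2^{T+1}$, and two families of models (2) with $|H|\le1$, $\Sigma=\sigma^2I_m$ and $m,\sigma^{-2}=O(T^3)$, such that the following hold.*

*(i) Let $Y$ be drawn from any model of the first family. With probability at least $1-2^{-T}$, one policy from the classes has $V_t\le7$ for all $t$ and all tempered likelihoods $L^\lambda$, $\lambda\in[0,1]$. Yet every algorithm that evaluates $H$ at most $2^k/10$ times fails with probability at least $1/3$ for some model of the family.*

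*(ii) For every model of the second family, every schedule (6) and all values of the levels, $\max_{i,t}V^*_{i,t}\le7$. Yet at the fixed observation $Y=1$, every such algorithm fails with probability at least $1/3$ for some model of the family.*

Part (i) shows that good approximation along the tempering path does not imply tractability, even for well-specified data. The same is therefore true of good approximation at the final level alone. Part (ii) shows that Theorem 1 has no version for worst-case data.

The theorem concerns which hypotheses suffice. It does not say that tempering performs poorly on the models studied by FHL.

## 4. Parameter inference

Let $\theta$ have prior $p(d\theta)$, and let $M_t$, $H$, $\Sigma$ and the classes depend on $\theta$, with a common lower bound $\sigma^2$ in (2). The measurement variances may be among the parameters. The data are now drawn from the prior predictive distribution.

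In the manner of SMC$^2$ (Chopin, Jacob and Papaspiliopoulos, 2013; Fulop and Li, 2013), we use Algorithm 1 at two layers, with one common sequence of levels.

- The *outer* algorithm has one time step, with latent variable $\theta$ and likelihoods $p(Y^{(i)}\mid\theta)$. Its classes consist of proposal densities relative to the prior, with log-cardinality at most $p$. Here (4) is one plus the $\chi^2$-divergence of the parameter posterior from the proposal. Gaussian proposals with coefficients on a grid form a log-linear class.
- Whenever the outer algorithm needs $p(Y^{(i)}\mid\theta)$, it uses the output of a fresh *inner* execution of Algorithm 1 at that $\theta$, on the levels $1,\dots,i$.

The final parameter is drawn from the weighted outer particles, and is returned with the path produced by its inner execution.

Let $\tau_{\rm out}$ be the quantity (10) for the outer problem. Let $\tau_{\rm in}$ be the quantity (10) for the inner problem, averaged over the prior.

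**Theorem 3.** *Tune both layers as in the last sentence of Theorem 1, with accuracy $\delta$ for the outer algorithm and $\delta/I$ for the inner one. Then the estimator $\hat p(Y)$ of the model evidence is unbiased given any $Y$, and for an absolute constant $C$,*

$$
\mathbb E\,|\hat p(Y)/p(Y)-1|\le C(\delta+\tau_{\rm out}+I\tau_{\rm in}).
$$

*Half of this bounds the expected total variation distance between the law of the returned pair given $Y$ and the posterior $p(d\theta,dx\mid Y)$. The number of particle moves is polynomial in $T$, $I$, $V$, $p$ and $1/\delta$. With the schedule of Proposition 2, where $\bar v$ bounds the prior predictive second moment, the second term of (10) is at most $\eta$ in both $\tau_{\rm out}$ and $\tau_{\rm in}$.*

Since $I$ is polylogarithmic in $1/\eta$, one can arrange that $I\eta\le\delta$.

Theorem 1 says nothing about accuracy at parameters that fit the data badly, and Theorem 3 shows that this does no harm. A parameter drawn from the posterior has the same joint law with the data as the true parameter, so the inner algorithm is accurate where the posterior has its mass.

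## 5. Application

### 5.1. Model setup

We return to model (1), with $s_0$ fixed, standard normal shocks and $u_t\sim\mathcal N(0,\sigma^2I_{d_y})$, where $\sigma\le1$. Write $z_t=(s_{t-1},\varepsilon_t)\in\mathbb R^d$, so that $H=(\Psi(z_t))_{t\le T}$.

**Assumption 1.** There is $A\ge1$ such that, for all $t$:

1. if two values $z_t,z_t'$ are followed by the same shocks, then $\sum_{u\ge t}|\Psi(z_u)-\Psi(z_u')|^2\le A^2|z_t-z_t'|^2$;
2. any two shock sequences $x,x'$ satisfy $|z_t-z_t'|\le A|H(x)-H(x')|$;
3. $\mathbb E|z_t|^2\le A^2$ and $\mathbb E|\Psi(z_t)|^2\le A^2$.

The first condition expresses stability. The second says that states and shocks can be recovered from the noiseless observables.

All three hold with $A$ independent of $T$ in the following case. The maps $\Phi$ and $\Psi$ are Lipschitz, there is a Lipschitz map $\Gamma$ with $\Gamma(s,\Psi(s,\varepsilon))=\varepsilon$, and both $\Phi(s,\varepsilon)$ and $\Phi(s,\Gamma(s,y))$ are uniform contractions in $s$. This follows by summing geometric series.

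Kinks, such as those created by occasionally binding constraints, are allowed. The pruned second-order solution used by FHL is not globally Lipschitz. Theorem 1 applies to it, but we do not bound its value of $V$.

### 5.2. Quadratic policies

Let $\sigma_i^2=\sigma^2+a_i$ and $\eta_0=\delta/(4IT)$. We take $\mathbb F_{i,t}$ to consist of the functions

$$
\prod_{u<t}\mathcal N\big(y_u^{(i)};\Psi(z_u),\sigma_i^2I_{d_y}\big)\,\exp\Big(-\frac{|z_t-c|^2}{96A^2m\sigma_i^2}\Big),\qquad c\in\frac{\sigma_i}{A\sqrt d}\mathbb Z^d,\quad|c|\le\frac A{\sqrt{\eta_0}}+\sigma_i. \tag{13}
$$

The controlled shock distributions are Gaussian, and $p=O(d\log\{2Ad/(\sigma\eta_0)\})$. Step 2c minimizes a convex function of $c$ over the lattice points of a ball, which takes polynomial time in fixed dimension (Grötschel et al., 1988).

**Theorem 4.** *Under Assumption 1, with probability at least $1-\delta$,*

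$$
\max_{i,t}V^*_{i,t}\le7\big(21A^2\sqrt{md}\big)^{2d}\eta_0^{-3}.
$$

*Hence, for fixed $d$, Algorithm 1 with the schedule of Proposition 2 for $\eta=\delta$ achieves $\mathbb E|\hat Z/Z-1|\le20\delta$, using a number of evaluations of $\Phi$ and $\Psi$ that is polynomial in $A$, $m$, $1/\delta$ and $\log(2/\sigma)$.*

For these models, exponentially small measurement errors can thus be handled at polynomial cost. Zhumekenov, Beskos, Crisan, Jasra and Kantas (2026) construct particle filters for vanishing noise when the observation map is linear. Here $\Psi$ need not be linear or differentiable, and the algorithm never inverts it.

## 6. Concluding remarks

When annealing is performed by adding noise to data from the model, the existence of good policies along the path is enough for efficient estimation of likelihoods, posteriors and model evidence. When it is performed by tempering, their existence is not enough for any algorithm.

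For conditionally Gaussian observations, the change of path is easy to make in existing implementations. We have not shown that least squares fitting enjoys the same guarantee as variance minimization, and we have not tried to optimize the exponents. Both questions remain open.

# Appendix

## A. Proofs for controlled SMC and the annealing schedule

**Lemma 1.** *Fix a policy, a number of particles $N$, thresholds $b_t\in(0,\infty]$, and $F\ge0$ with $P(F)<\infty$. Put $\mathcal M_t=Q_t(P_tF)$, $c_t=\mathbb E\min(S_t,b_t)$ and*

$$
W(F)=\sum_{t=1}^T\Big\{c_t\,P\big((P_tF)^2/\psi_t\big)\Big\}^{1/2}.
$$

*Then $(\mathcal M_t)$ is a martingale with $\mathcal M_0=P(F)$, and*

$$
\sum_{t=1}^T\mathbb E\big[|\mathcal M_t-\mathcal M_{t-1}|\,1\{S_t\le b_t\}\big]\le W(F)/\sqrt N.
$$

*Proof.* Let $f\ge0$ be a function of $x_{1:t}$. Given the past, $Q_t(f)$ is an average of $N$ independent copies of $S_tf/\psi_t$. These have mean $Q_{t-1}(M_tf)$ and second moment $S_tQ_{t-1}(M_t(f^2/\psi_t))$.

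By induction, $\mathbb EQ_t(f)=P(f)$. Since $M_tP_tF=P_{t-1}F$, the martingale property follows.

The variable $S_t$ is known at time $t-1$. With $f=P_tF$, the $t$th term is therefore at most

$$
\mathbb E\Big[\big\{\min(S_t,b_t)\,Q_{t-1}(M_t(f^2/\psi_t))/N\big\}^{1/2}\Big].
$$

The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Proposition 1.* Unbiasedness was shown above. For (5), take $F=L/Z$ and $b_t=\infty$ in Lemma 1, so that $c_t=P(\psi_t)$.

For $|\varphi|\le1/2$, unbiasedness gives

$$
\mathbb E\Big[\frac{Q_T(L\varphi)}{\hat Z}\Big]-\pi(\varphi)=\mathbb E\Big[\frac{Q_T(L\varphi)}{\hat Z}\Big(1-\frac{\hat Z}Z\Big)\Big]\le\frac12\,\mathbb E\Big|\frac{\hat Z}Z-1\Big|.
$$

Taking $\varphi=1_E-1/2$ for measurable sets $E$ proves the last claim. ∎

*Proof of Proposition 2.* For an integer $q\ge1$, put $h=1/(8q^2m)$ and $a_i=\sigma^2\{(1+h)^{I-i}-1\}$. Let $I$ be the smallest integer for which $a_1\ge4\bar v/\eta^2$. Then $I\le2+16q^2m\ell$.

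*The first level.* The mutual information between $X$ and $Y^{(1)}$ is at most

$$
\mathbb E\,\mathrm{KL}\big(\mathcal N(Y,a_1I_m)\,|\,\mathcal N(0,a_1I_m)\big)=\mathbb E|Y|^2/(2a_1).
$$

The function $\rho_1$ is the density of their joint law with respect to the product of the marginals. The event $\{\rho_1>2\}$ is thus at most half as likely under the product as under the joint law. Its probability is at most twice the total variation distance between the two laws, and Pinsker's inequality gives

$$
\mathbb P(\rho_1(X)>2)\le\sqrt{\mathbb E|Y|^2/a_1}\le\eta/2. \tag{A.1}
$$

*Later levels.* For $i\ge2$, let $\omega=L_i(X)/L_{i-1}(X)$. By (7),

$$
Z_{i-1}/Z_i=\pi_i(L_{i-1}/L_i)=\mathbb E[\omega^{-1}\mid Y^{(i-1)},Y^{(i)}].
$$

Since $\rho_i(X)=\omega Z_{i-1}/Z_i$, the Cauchy–Schwarz and Jensen inequalities give $\mathbb E\rho_i(X)^q\le(\mathbb E\omega^{2q}\,\mathbb E\omega^{-2q})^{1/2}$.

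Condition on $X$ and diagonalize $\Sigma(X)$. Let $v_j$ and $v_j'$ be the variances of the $j$th coordinates of $Y^{(i-1)}$ and $Y^{(i)}$, so that $1\le v_j/v_j'\le1+h$. Then

$$
\omega=\prod_{j=1}^m(v_j/v_j')^{1/2}\exp\{(\xi_j^2-\xi_j'^2)/2\},
$$

where the pairs $(\xi_j,\xi_j')$ are independent, standard bivariate normal, with squared correlation $v_j'/v_j$. A two-dimensional Gaussian integral gives

$$
\mathbb E\exp\{\pm q(\xi_j^2-\xi_j'^2)\}=\{1-4q^2(1-v_j'/v_j)\}^{-1/2}\le(1-4q^2h)^{-1/2}.
$$

Therefore

$$
\mathbb E\rho_i(X)^q\le(1+h)^{qm/2}(1-4q^2h)^{-m/2}\le e^{1/16}\sqrt2\le2. \tag{A.2}
$$

By Markov's inequality, $\mathbb P(\max_i\rho_i(X)>2)\le\eta/2+I2^{1-q}$. This is at most $\eta$ for some $q=O(\log(4m\ell/\eta))$. ∎

## B. Proof of Theorem 1

We prove an extension that is needed for Theorem 3. Gaussianity plays no role here. We use only (7) and the fact that $L_i>0$ is the conditional density of $Y^{(i)}$.

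We also allow each evaluation of $L_i(x)$ to be replaced by a fresh positive estimate $\tilde L_i(x)$ with mean $L_i(x)$, whose law depends only on $x$ and $Y^{(1)},\dots,Y^{(i)}$. Let $e_i(x)$ be the mean of $(1-\tilde L_i(x)/L_i(x))_+$ under that law, and let $\bar e=\sum_i\mathbb E\,e_i(X)$.

**Proposition 3.** *In this setting, Theorem 1 holds with $10^6\bar e$ added to its error bounds.*

Theorem 1 is the case $\bar e=0$. Unbiasedness follows from Proposition 1, because the final run is fresh. For the error bound, put

$$
\eta=\frac\delta{400T},\qquad\mu=\frac\delta{IT},\qquad\bar W=3T\sqrt{VI/\delta}.
$$

For a large enough absolute constant $C$, condition (11) implies

$$
n\ge8\eta^{-1}\{p+\log(2IT/\delta)\},\qquad\sqrt N\ge40000\,\bar W/\mu. \tag{B.1}
$$

Whenever we apply Lemma 1, $b_t$ is the smallest number with $\mathbb P(S_t>b_t)\le\eta$ for the policy and particle number in question. Then also $\mathbb P(S_t\ge b_t)\ge\eta$, so $c_t\ge\eta b_t$.

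### B.1. Retained paths

Let $\mathcal G_i$ be generated by $Y^{(1)},\dots,Y^{(i)}$ and the simulations of Step 2 at levels $1,\dots,i$. By (7),

$$
\text{the conditional law of $X$ given $\mathcal G_i$ is $\pi_i$.} \tag{B.2}
$$

We define decreasing $\mathcal G_i$-measurable sets of paths $\mathcal A_i$, which are used only in the analysis. Let $\mathcal A_0$ be the whole path space. Put $F^{(i)}=1_{\mathcal A_i}L_i/Z_i$, and let $W_i$ be $W(F^{(i)})$ for the policy $\psi^{(i)}$ with $N_i$ particles. At level zero, $S_t=1$ and $F^{(0)}=1$, so $W_0=T\le\bar W$.

Given $\mathcal A_{i-1}$, define

$$
\mathcal B_i=\mathcal A_{i-1}\cap\{\rho_i\le2\}\cap\{e_i\le10^{-5}\},\qquad G=1_{\mathcal B_i}L_i/Z_i\le2F^{(i-1)}.
$$

For $\psi\in\mathbb F_{i,t}$, define

$$
r_\psi=\frac{P_tG}\psi,\qquad\kappa_\psi=\inf\{\kappa\ge0:P(G1\{r_\psi>\kappa\})\le\mu\},\qquad\Delta(\psi)=P\big(G\min(r_\psi,\kappa_\psi)\big).
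$$

These objects are determined before the simulations of level $i$. They satisfy

$$
P(G1\{r_\psi>\kappa_\psi\})\le\mu,\qquad\text{and}\qquad P(G1\{r_\psi\ge\kappa_\psi\})\ge\mu\ \text{ if }\kappa_\psi>0. \tag{B.3}
$$

Once level $i$ is complete, let $\mathcal A_i$ consist of the paths in $\mathcal B_i$ that satisfy $r_\psi\le\kappa_\psi$ for each of $\psi=\psi^{(i)}_1,\dots,\psi^{(i)}_T$.

For $\psi=\psi^{(i)}_t$, the function $r_\psi$ depends only on $x_{1:t}$. Hence $P_tF^{(i)}\le1\{r_\psi\le\kappa_\psi\}P_tG$, and so

$$
P\big((P_tF^{(i)})^2/\psi^{(i)}_t\big)\le\Delta(\psi^{(i)}_t). \tag{B.4}
$$

### B.2. The estimator $D$ detects poor candidates

**Lemma 2.** *Condition on the levels up to $i$ and on all simulations before step $(i,t)$, and suppose that $W_{i-1}\le\bar W$. For each $\psi\in\mathbb F_{i,t}$, one copy of (9) satisfies $D(\psi)\ge\frac34Z_i^2\Delta(\psi)$ with probability at least $3/4$.*

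*Proof.* We may assume $\kappa=\kappa_\psi>0$. Let $\varphi=\min(r_\psi/\kappa,1)$, which is a function of $x_{1:t}$, and let $\alpha=P(G\varphi)$. Then

$$
\alpha\ge\mu,\qquad\Delta(\psi)=\kappa\alpha,\qquad\psi\varphi^2\le\varphi P_tG/\kappa. \tag{B.5}
$$

*One continuation.* The trunk together with any one continuation is a complete run with the policy $\psi^{(i-1)}$. Apply Lemma 1 to $F=G\varphi\le2F^{(i-1)}$, for which $W(F)\le2\bar W$. By Markov's inequality and (B.1),

$$
\mathbb P\Big(\max_u|Q_u(P_uF)-\alpha|>\frac\alpha{40}\Big)\le T\eta+\frac{80\bar W}{\mu\sqrt N}\le\frac1{400}+\frac1{500}. \tag{B.6}
$$

For continuation $j$, put $U^j=Z_i^{-1}\sum_kC^{j,k}\varphi(x^k)$. Then

$$
U^j\ge Q_T(F)-Q_T\big(F(1-\tilde L_i/L_i)_+\big).
$$

The last term has mean at most $10^{-5}\alpha$, so it exceeds $\alpha/40$ with probability at most $1/2500$. Together with (B.6), this gives $\mathbb P(U^j<0.95\alpha)\le1/200$.

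*Overlap of the two batches.* If $U^j\ge0.95\alpha$, let $v^j$ be the probability vector with entries $C^{j,k}\varphi(x^k)/(Z_iU^j)$, $k\le N$. Otherwise let $v^j=0$. In both cases,

$$
C^{j,k}\varphi(x^k)\ge0.95\,\alpha Z_iv^j_k.
$$

Let $\bar v_1$ and $\bar v_2$ be the averages of $v^j$ over the two batches. Given the trunk, the vectors $v^j$ are i.i.d. with Euclidean norm at most one. Hence

$$
\mathbb E\|\bar v_1-\bar v_2\|_1\le\sqrt N\,\big(\mathbb E\|\bar v_1-\bar v_2\|_2^2\big)^{1/2}\le\sqrt{2N/R}.
$$

The overlap

$$
O=\sum_k\min(\bar v_{1,k},\bar v_{2,k})=\tfrac12\big(\|\bar v_1\|_1+\|\bar v_2\|_1-\|\bar v_1-\bar v_2\|_1\big)
$$

is at most one, and $\mathbb E(1-O)\le1/200+\sqrt{N/(2R)}<0.0121$. Thus $\mathbb P(O<0.95)\le0.242$.

*Conclusion.* By (B.6) at time $t$, we have $Q_t(\varphi P_tG)\le1.025\alpha$ except with probability at most $0.0045$. With probability at least $3/4$, both this bound and $O\ge0.95$ hold. The Cauchy–Schwarz inequality and (B.5) then give

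$$
(0.95^2\alpha Z_i)^2\le\Big(\sum_k\sqrt{\bar C_1^k\bar C_2^k}\,\varphi(x^k)\Big)^2\le D(\psi)\,Q_t(\psi\varphi^2)\le D(\psi)\,\frac{1.025\,\alpha}\kappa.
$$

Since $0.95^4/1.025>3/4$, the claim follows. ∎

### B.3. Induction over the levels

Keep the conditioning and the hypothesis of Lemma 2. For $\psi\in\mathbb F_{i,t}$, let $c(\psi)$ be the value of $c_t$ for the functions $(\psi^{(i)}_1,\dots,\psi^{(i)}_{t-1},\psi)$ with $N_i$ particles, and let $b_t$ be the corresponding threshold.

The variable $\min(S(\psi),b_t)/b_t$ lies in $[0,1]$ and has mean at least $\eta$. By the multiplicative Chernoff bound, $\bar S(\psi)\ge c(\psi)/2$ except with probability $e^{-n\eta/8}$.

By Hoeffding's inequality, at least $0.6n$ copies of $D(\psi)$ satisfy the bound of Lemma 2, except with probability $e^{-0.045n}\le e^{-n\eta/8}$. In that case $\bar D(\psi)\ge\frac49Z_i^2\Delta(\psi)$.

A union bound and (B.1) show that, except with probability $\delta/(IT)$,

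$$
J(\psi)\ge\tfrac29Z_i^2\,c(\psi)\Delta(\psi)\qquad\text{for all }\psi\in\mathbb F_{i,t}. \tag{B.7}
$$

Let $\psi^\circ$ attain $V^*_{i,t}$, and put $J_{i,t}=J(\psi^\circ)/Z_i^2$. The estimators $\bar S$ and $\bar D$ are conditionally independent and unbiased, whether or not $W_{i-1}\le\bar W$. Hence

$$
\mathbb E[J_{i,t}\mid Y^{(1)},\dots,Y^{(I)}]=V^*_{i,t}. \tag{B.8}
$$

If (B.7) holds for every $t$, then Step 2c gives $c(\psi^{(i)}_t)\Delta(\psi^{(i)}_t)\le9J_{i,t}$. With (B.4), this yields

$$
W_i\le3\sum_{t=1}^T\sqrt{J_{i,t}}. \tag{B.9}
$$

Note that $W_{i-1}$ does not appear in this bound.

Let $\Omega$ be the event that none of the following occurs:

1. $\max_{i,t}V^*_{i,t}>V$;
2. for some $(i,t)$, $W_{i-1}\le\bar W$ and (B.7) fails;
3. for some $i$, $\max_tV^*_{i,t}\le V$ and $\sum_tJ_{i,t}>TVI/\delta$.

The second event has probability at most $\delta$. So does the third, by (B.8) and Markov's inequality. Hence

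$$
\mathbb P(\Omega^c)\le\mathbb P\Big(\max_{i,t} V^*_{i,t}>V\Big)+2\delta. \tag{B.10}
$$

On $\Omega$, the inequality $W_{i-1}\le\bar W$ implies (B.9), and therefore $W_i\le3(T\sum_tJ_{i,t})^{1/2}\le\bar W$. By induction, (B.9) holds on $\Omega$ at every level.

### B.4. Discarded mass and the final run

Suppose that $X\notin\mathcal A_I$, and let $i$ be the first level with $X\notin\mathcal A_i$. Then one of three things happens: $\rho_i(X)>2$; or $e_i(X)>10^{-5}$; or $X\in\mathcal B_i$ and $r_\psi(X)>\kappa_\psi$ for some $\psi=\psi^{(i)}_t$.

By (B.2) and (B.3), the last event has probability at most $\mu$ for each $(i,t)$. Using (B.2) once more,

$$
\mathbb E[1-P(F^{(I)})]=\mathbb P(X\notin\mathcal A_I)\le\mathbb P\Big(\max_i\rho_i(X)>2\Big)+10^5\bar e+\delta. \tag{B.11}
$$

In the final run, with $F=F^{(I)}$,

$$
(1-\hat Z/Z)_+\le\{1-P(F)\}+\{P(F)-Q_T(F)\}_++Q_T\big(F(1-\tilde L_I/L_I)_+\big).
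$$

The third term has expectation at most $\mathbb E\,e_I(X)\le\bar e$.

The second term is at most one. Given $\mathcal G_I$, and outside an event of probability $T\eta$, the difference $Q_T(F)-P(F)$ equals

$$
\sum_t(\mathcal M_t-\mathcal M_{t-1})1\{S_t\le b_t\}.
$$

This sum is centred, so the mean of its negative part is half the mean of its absolute value. By Lemma 1, the second term thus has conditional expectation at most $T\eta+W_I/(2\sqrt{N'})$.

Combining these bounds with (B.9)–(B.11) gives

$$
\mathbb E(1-\hat Z/Z)_+\le\tau+3\delta+\frac\delta{400}+(10^5+1)\bar e+\frac32\,\mathbb E\min\Big\{1,\sum_t\sqrt{J_{I,t}/N'}\Big\}.
$$

The minimum is concave in $(J_{I,t})_t$. By (B.8) and Jensen's inequality, we may replace $J_{I,t}$ by $V^*_{I,t}$. Unbiasedness gives $\mathbb E|\hat Z/Z-1|=2\,\mathbb E(1-\hat Z/Z)_+$, which proves (12) with the additional term $10^6\bar e$.

Finally, for $N'\ge T^2V/\delta^2$, the first term of (12) is at most $3\delta+3\tau$. ∎

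## C. Proof of Theorem 2

### C.1. The classes

Let $\gamma=1/(8T)$ and $m_0=256T^2(T+1)$. There are unit vectors $f(w)\in\mathbb R^{m_0}$, indexed by the binary strings of lengths $1$ to $T$, with $|f(w)^\top f(w')|\le\gamma$ for $w\ne w'$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail to have this property with probability less than $2^{2T+2}e^{-m_0\gamma^2/2}<1$.

Let $\mathbb F_t$ consist of the functions

$$
x_{1:t}\mapsto2^{\,l\,f(w)^\top f(x_{1:l})},\qquad l\in\{\min(t,k),t\},\quad w\in\{0,1\}^l.
$$

This class is log-linear in the features $(f(x_{1:\min(t,k)}),f(x_{1:t}))$.

Let $\mathcal C$ be the set of paths with a given prefix $w$ of length $j\in\{k,T\}$. We claim that any posterior satisfying

$$
\pi\le eP+P(\,\cdot\mid\mathcal C) \tag{C.1}
$$

admits a policy with $V_t\le7$ for all $t$, and that this policy depends only on $\mathcal C$.

Take $l=\min(t,j)$ and the function $\psi$ indexed by $w_{1:l}$. It equals $2^l$ when $x_{1:l}=w_{1:l}$, and lies in $[2^{-1/8},2^{1/8}]$ otherwise. Thus $P(\psi)\le2.1$. By (C.1),

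$$
P_tL/Z\le e+2^l1\{x_{1:l}=w_{1:l}\}\le3\psi.
$$

Hence $V_t(\psi)\le2.1\times3\le7$.

### C.2. Proof of part (i)

*The models.* Write $x=(u,v)$ with $u,v\in\{0,1\}^k$. A model is indexed by a permutation $g$ of $\{0,1\}^k$ and maps $b:\{0,1\}^k\to\{0,1\}$ and $c:\{0,1\}^k\to\{0,1\}^k$. Define

$$
\mathrm{lab}(u,v)=\big(g(u),\ c(g(u))\oplus b(g(u))v\big),\qquad H(x)=f(\mathrm{lab}(x)),\qquad\sigma^2=\frac{\gamma^2}{4T},
$$

where $\oplus$ is addition modulo two.

Let $\mathrm{lab}(X)=(z,z')$. The set $\mathcal C=\{x:\mathrm{lab}(x)=\mathrm{lab}(X)\}$ consists of the paths that share their first $j$ bits with $X$, where $j=k$ if $b(z)=0$ and $j=T$ if $b(z)=1$.

Write $Y=H(X)+\sigma\xi$. Let $\mathcal E$ be the event that $|\sigma\xi^\top f(w)|\le\gamma$ for all $w$ of length $T$. Then $\mathbb P(\mathcal E^c)\le2^{T+1}e^{-2T}\le2^{-T}$. On $\mathcal E$, we have $Y^\top H(x)\ge1-\gamma$ for $x\in\mathcal C$, and $|Y^\top H(x)|\le2\gamma$ for $x\notin\mathcal C$.

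*Good policies exist.* The tempered posterior is proportional to $\exp(\beta Y^\top H(x))$ with $\beta=\lambda/\sigma^2$, and is constant on $\mathcal C$. On $\mathcal E$, each point outside $\mathcal C$ has mass at most

$$
\min\{2^{-T}e^{4\beta\gamma},\ e^{-\beta(1-3\gamma)}\}\le e\,2^{-T}.
$$

Here we use the first entry if $\beta\le2T$ and the second otherwise. Thus (C.1) holds for all $\lambda$.

*An accurate estimate reveals $b(z)$.* On $\mathcal E$, the ratio $Z/\mathcal N(Y;H(X),\sigma^2I)$ equals $2^{-j}$ plus a remainder between $0$ and $e^{-(1-3\gamma)/\sigma^2}\le2^{-T}$. It therefore lies in $[2^{-j},2^{1-j}]$. If the algorithm does not fail, then $\hat Z/\mathcal N(Y;H(X),\sigma^2I)$ exceeds $2^{-(3k-1)/2}$ exactly when $b(z)=0$.

*The bit $b(z)$ is hidden.* Draw $g$, $b$ and $c$ uniformly and independently. Reveal $(z,z',\xi)$ to the algorithm, and answer a query $(u,v)$ with $g(u)$, $b(g(u))$ and $c(g(u))$.

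The value $z$ is uniform and independent of $(g,b,c)$. The value $z'$ is masked by the uniform string $c(z)$. Hence, given $(z,z',\xi)$, the permutation $g$, the bit $b(z)$, and the values of $b$ and $c$ away from $z$ are independent and uniform.

It follows that $q$ queries find $u=g^{-1}(z)$ with probability at most $q2^{-k}$. Until they do, the answers are independent of $b(z)$. So $b(z)$ can be guessed with probability at most $1/2+q2^{-k}$.

For $q\le2^k/10$, the probability of not failing is therefore at most $1/2+1/10+2^{-T}\le2/3$. This is an average over the family, so the bound holds for at least one model.

### C.3. Proof of part (ii)

Take $m=1$ and $\sigma^2=1/(4T)$. The family consists of $H\equiv0$ and the maps $H=1\{x=x^\circ\}$ for $x^\circ\in\{0,1\}^T$. At every level, the posterior is constant away from one point. It thus satisfies (C.1) with $\mathcal C$ a singleton.

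At $Y=1$, the likelihood under any $x^\circ$ exceeds that under $H\equiv0$ by a factor of at least $2^{-T}e^{2T}\ge2^T$. No output can succeed for both.

Suppose that an algorithm succeeds for $H\equiv0$ with probability above $2/3$. For a uniformly drawn $x^\circ$, it receives the same answers with probability at least $9/10$. It then fails with probability at least $2/3-1/10>1/3$. ∎

## D. Proof of Theorem 3

The outer problem satisfies (7) with $\theta$ in place of $X$. Its likelihood estimates are positive and unbiased, and at level $i$ they use only $Y^{(1)},\dots,Y^{(i)}$. Proposition 3 therefore applies.

Given the true $\theta$, the first $i$ levels come from the model at $\theta$. Apply Theorem 1 to these levels and average over the prior. This gives

$$
\mathbb E\,e_i(\theta)=\tfrac12\,\mathbb E\big|\tilde L_i(\theta)/L_i(\theta)-1\big|\le5\delta/I+\tfrac52\tau_{\rm in}.
$$

Hence $\bar e\le5\delta+\frac52I\tau_{\rm in}$, and Proposition 3 bounds the relative error by $10\delta+5\tau_{\rm out}+10^6\bar e$.

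Attach to each final outer particle the measure $LQ_T$ of its inner execution. The resulting weighted measure on $(\theta,x)$ has total mass $\hat p(Y)$ and is unbiased for $p(Y)\,p(d\theta,dx\mid Y)$. The total variation bound follows as in Proposition 1. The cost is at most a constant times the product of the costs of the two layers.

It remains to check the schedule. For the inner problem, (A.2) holds for each $\theta$, and (A.1) holds after averaging over $\theta$, by Jensen's inequality.

For the outer problem, regard $(\theta,X)$ as the latent variable in (2), with ratios $\rho_i(\theta,x)$. The ratio of the parameter posteriors is $\rho_i^{\rm out}(\theta)=\int\rho_i(\theta,x)\,\pi_{i-1}(dx\mid\theta)$. For $i\ge2$, Jensen's inequality and (A.2) give

$$
\mathbb E\,\rho_i^{\rm out}(\theta)^q=\mathbb E\,\pi_{i-1}\big((\rho_i^{\rm out})^{q+1}\big)\le\mathbb E\,\pi_{i-1}(\rho_i^{q+1})=\mathbb E\,\rho_i(\theta,X)^q\le2.
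$$

The proof of (A.1) applies unchanged with $\theta$ in place of $X$. ∎

## E. Proof of Theorem 4

Fix $(i,t)$. In this proof, the data are $Y^{(i)}$, the past is $y^{(i)}_{1:t-1}$, and the future is $y^{(i)}_{t:T}$. Let $\zeta$ be the law of $z_t$ given the past, and let $\ell(z)$ be the density of the future given $z_t=z$. The posterior of $z_t$ is $\varpi=\ell\zeta/\zeta(\ell)$.

If $\psi$ denotes the exponential factor in (13), the past observation densities cancel in (4), and the function (13) has

$$
V_{i,t}=\zeta(\psi)\int\frac{\ell(z)}{\zeta(\ell)\psi(z)}\,\varpi(dz).
$$

Partition $\mathbb R^d$ into cubes centred at the lattice points, and identify each cube with its centre $c$. The cubes have diameter $\sigma_i/A$. Let $c(z)$ be the cube containing $z$. For cubes with $\zeta(c)>0$, let $\ell_c=\zeta(\ell1_c)/\zeta(c)$. Sums below run over these cubes.

Since $V^*_{i,t}$ is a minimum, we may bound it using a centre that depends on the true path. Take the centre $c^*=c(z_t)$. By Assumption 1(3), it belongs to the class except with probability $\eta_0$.

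Put $k(c-c^*)=\sup_{z\in c}\psi(z)$. Comparing the sum with a Gaussian integral in each coordinate gives

$$
\sum_ck(c-c^*)\le\big(3+\sqrt{96\pi}\,A^2\sqrt{md}\big)^d\le K:=\big(21A^2\sqrt{md}\big)^d,
$$

and this bound holds even when the sum runs over the whole lattice.

We now use the three inequalities

$$
\zeta(\ell)\ge\zeta(c^*)\ell_{c^*},\qquad \psi(z)\ell_{c(z)}\le\sum_ck(c-c^*)\ell_c,\qquad \zeta(\psi)\le\sum_ck(c-c^*)\zeta(c).
$$

They give $V_{i,t}\le\Xi_1\Xi_2\Xi_3$, where

$$
\Xi_1=\int\frac{\ell(z)}{\ell_{c(z)}\psi(z)^2}\,\varpi(dz),\qquad\Xi_2=\sum_ck(c-c^*)\frac{\ell_c}{\ell_{c^*}},\qquad\Xi_3=\sum_ck(c-c^*)\frac{\zeta(c)}{\zeta(c^*)}.
$$

*The factors $\Xi_2$ and $\Xi_3$.* Given the past and $c^*$, the future has density $\ell_{c^*}$. Each ratio $\ell_c/\ell_{c^*}$ therefore has conditional mean one, and $\mathbb E\Xi_2\le K$. Given the past, the cube $c^*$ has probability $\zeta(c^*)$. This cancels the denominator in $\Xi_3$, and summing first over $c^*$ gives $\mathbb E\Xi_3\le K$.

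*The factor $\Xi_1$.* Since $z_t$ has law $\varpi$ given the data, the Cauchy–Schwarz inequality gives

$$
(\mathbb E\Xi_1)^2\le\mathbb E\big[(\ell(z_t)/\ell_{c^*})^2\big]\ \mathbb E\,\varpi(\psi^{-4}).
$$

Given the past and $z_t=z$, the first factor is the integral of $\ell(z)^3/\ell_{c(z)}^2$ over the future. Both densities are mixtures of Gaussians with covariance $\sigma_i^2I$. Couple the mixtures by drawing $z'$ from $\zeta(\cdot\mid c(z))$ and using the same later shocks. By Assumption 1(1), the paired means $\nu,\nu'$ satisfy $|\nu-\nu'|\le\sigma_i$. For such a pair, the corresponding integral equals $\exp(3|\nu-\nu'|^2/\sigma_i^2)\le e^3$. The map $(a,b)\mapsto a^3/b^2$ is jointly convex, so the first factor is at most $e^3$.

For the second factor, draw $X'$ from $\pi_i$, independently of $X$ given the data. Each of

$$
\xi=\frac{Y^{(i)}-H(X)}{\sigma_i},\qquad \xi'=\frac{Y^{(i)}-H(X')}{\sigma_i}
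$$

is standard normal in $\mathbb R^m$. By Assumption 1(2), $|z_t'-c^*|\le A\sigma_i(|\xi|+|\xi'|+1)$. Using the Cauchy–Schwarz inequality again,

$$
\mathbb E\,\varpi(\psi^{-4})\le\mathbb E\exp\Big(\frac{|\xi|^2+|\xi'|^2+1}{8m}\Big)\le e^{1/8}\Big(1-\frac1{2m}\Big)^{-m/2}\le2.
$$

Hence $\mathbb E\Xi_1\le\sqrt{2e^3}\le7$.

*Conclusion.* Markov's inequality for each of the three factors gives

$$
\mathbb P\big(V^*_{i,t}>7K^2\eta_0^{-3}\big)\le4\eta_0=\frac{\delta}{IT}.
$$

A union bound over $(i,t)$ proves the first claim.

For the second claim, note that $\mathbb E|Y|^2\le TA^2+m$. By Proposition 2, $I$ is polynomial in $m$ and polylogarithmic in $A$, $1/\sigma$ and $1/\delta$. With $V=7K^2\eta_0^{-3}$ we have $\tau\le2\delta$, and Theorem 1 completes the proof. ∎
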